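\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\bz}{\mathbf z}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\unif}{\mathrm{unif}}
\renewcommand{\Re}{\operatorname{Re}}
\begin{document}

\title{Absorption and controllability in artificial\\ advection-diffusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider advection-diffusion with unit velocity and vanishing viscosity $\e$ in a straight channel of length $L$ and compact cross-section. A Dirichlet control at one end must bring the solution to rest. The other end carries any linear, causal, time-invariant boundary condition whose reflection operator is bounded by $e^{o(1/\e)}$. We prove that the time needed for a bounded cost is at least $2L$ (inflow control) or $(2+2\sqrt2)L$ (outflow control), increased by an explicit nonnegative functional of the reflection coefficient. Thus absorption never saves time. Our bounds are equalities for a class of rational absorbing conditions of arbitrary order. In dimension one, Halpern's outflow condition of order $N(\e)$ gives exactly the time $2L+4\limsup\e N$. For the channel without downstream truncation, we show that bounded inflow controls can reduce the solution in $0<x<L$ to the size $\exp(-(\pi T/4+O(L))/\e)$ after a large time $T$, and no further.
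\end{abstract}

\tableofcontents

\section*{Introduction}

\paragraph{Artificial advection-diffusion problems}
The linearization of a viscous flow around a uniform stream leads to the equation
\begin{equation}\label{eq}
u_t+u_x-\e\Delta u=0,
\end{equation}
where $x$ is the coordinate along the stream. A computation retains only a piece $0<x<L$ of the physical domain and closes it with artificial boundary conditions. Halpern \cite{H} proposed the outflow conditions $(\partial_t+\partial_x)^Nu=0$, whose accuracy increases with $N$. Other families for diffusion equations are found in \cite{J,WZ}.

Cornilleau and Guerrero initiated the control of the truncated problem, with the conditions
\begin{equation}\label{first}
u_t+\partial_\nu u=0\ \text{ at the outflow},\qquad \e(u_t+\partial_\nu u)+u=0\ \text{ at the inflow}.
\end{equation}
They proved that the cost of null controllability decays exponentially as $\e\to0$ if $T/L$ is large, first in dimension one \cite{CG1} and then in any dimension \cite{CG2}. The paper \cite{CG1} ends by asking for the minimal time, the natural guess being the transport time $L$. For Dirichlet conditions this question goes back to Coron and Guerrero \cite{CoG}. After a series of bounds (see \cite{G,Li,DE}), Koike and Laheurte \cite{KL} proved that the Dirichlet time is $2L$ for an inflow control and $(2+2\sqrt2)L$ for an outflow control.

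A Dirichlet wall reflects everything. One might hold it responsible for the excess over $L$, and expect a good absorbing condition to do better. We prove the opposite, and we compute how much time absorption costs.

We work in $\Omega=\Sigma\times(0,L)$, of dimension $n$. The section $\Sigma$ is a point, a flat torus, or a bounded Lipschitz domain with Neumann conditions. We give $\Sigma$ total measure one, put $\cH=L^2(\Sigma)$ and $\Lambda=-\Delta_\Sigma$, and denote by $\langle f\rangle$ the mean of $f\in\cH$. The ends are $\Gamma_0=\Sigma\times\{0\}$ and $\Gamma_L=\Sigma\times\{L\}$, with outer normals $\nu=-1$ and $\nu=1$. For $\Re\lambda>0$, let $\hat u(\lambda)$ be the Laplace transform in time, and set
\[
Z=2\e\partial_x-1,\qquad z=\sqrt{1+4\e\lambda},\qquad \bz=(z^2+4\e^2\Lambda)^{1/2},\qquad u^\pm=\tfrac12(\hat u\mp\bz^{-1}Z\hat u).
\]
Then $u^+$ is the wave going downstream and $u^-$ the wave going upstream. We describe a linear time-invariant boundary condition by its reflection operator $R_\e(\lambda)$, which gives the wave entering $\Omega$ in terms of the wave leaving it. The two control systems are
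\[
(S_\inn)\left\{\begin{array}{ll}
u_t+u_x-\e\Delta u=0&\text{in }\Omega,\\
u=v&\text{on }\Gamma_0,\\
u^-=R_\e u^+&\text{on }\Gamma_L,\\
u(0,\cdot)=u_0,
\end{array}\right.
\qquad
(S_\out)\left\{\begin{array}{ll}
u_t+u_x-\e\Delta u=0&\text{in }\Omega,\\
u^+=R_\e u^-&\text{on }\Gamma_0,\\
u=v&\text{on }\Gamma_L,\\
u(0,\cdot)=u_0.
\end{array}\right.
\]
The Dirichlet condition is $R_\e=-1$ and the transparent condition is $R_\e=0$. If a condition involves auxiliary boundary variables, this formulation starts them from zero.

We call the family $(R_\e)$ \emph{admissible} if $\lambda\mapsto R_\e(\lambda)z\bz^{-1}\in\mathcal L(\cH)$ is holomorphic for $\Re\lambda>0$ and
\begin{equation}\label{adm}
\|R_\e(\lambda)f\|\le M_\e\|f\|_*,\qquad \|f\|_*:=|z|^{-1}\|\bz f\|,\qquad 1\le M_\e=e^{o(1/\e)}.
\end{equation}
For $n=1$ this just says that $R_\e$ is holomorphic and $|R_\e|\le M_\e$. Dissipative conditions are admissible (Lemma \ref{diss}). The condition may be nonlocal, may couple the transverse modes, and may depend on $\e$ in any way.

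Since the boundary may have a memory, we call $v\in L^2(0,T;\cH)$, extended by zero, a \emph{null control} if $u=0$ for all $t>T$. For $i\in\{\inn,\out\}$, the cost $C^i_\e(T)\in[0,\infty]$ is the infimum of the constants $C$ such that every $u_0\in L^2(\Omega)$ has a null control for $(S_i)$ with $\|v\|\le C\|u_0\|$. The uniform control time is
\[
T^i_\unif=\inf\Big\{T>0:\ \limsup_{\e\to0}C^i_\e(T)<\infty\Big\}.
\]

\paragraph{Main results}
Let $r_\e(\lambda)=\sup\{|\langle R_\e(\lambda)f\rangle|:\|f\|_*\le1\}$, so that $r_\e=|R_\e|$ if $n=1$. Being the norm of a bounded holomorphic function with values in a Hilbert space, $r_\e$ has limits almost everywhere on the imaginary axis. We measure absorption by
\[
\rho_\e(\tau)=\e\log^+\frac1{r_\e\big(\frac{\mathrm i\sinh2\tau}{4\e}\big)},\qquad
A_\e(w)=\frac4\pi\int_\R\frac{\rho_\e(\tau)\,d\tau}{\cosh2\tau+\sqrt{1-w^2}}\in[0,\infty]\quad(0\le w\le1),
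\]
and we define
\begin{equation}\label{times}
T^\inn_\e=2L+A_\e(0),\qquad
T^\out_\e=\inf_{0<w\le1}\Big\{\frac{2L}{\sqrt{1+w}-1}+A_\e(w)\Big\}.
\end{equation}
As $A_\e$ is nondecreasing, $T^\out_\e\ge(2+2\sqrt2)L+A_\e(0)$.

\begin{theorem}\label{lower}
Let $(R_\e)$ be admissible and $i\in\{\inn,\out\}$. If $0<T<\liminf_{\e\to0}T^i_\e$, there is $k>0$ such that $C^i_\e(T)\ge e^{k/\e}$ for small $\e$. The same holds along any sequence $\e\to0$. In particular
\[
T^\inn_\unif\ge2L+\limsup_{\e\to0}A_\e(0),\qquad T^\out_\unif\ge(2+2\sqrt2)L+\limsup_{\e\to0}A_\e(0).
\]
\end{theorem}

Next, consider real polynomials
\begin{equation}\label{rat}
p_\e(z)=\prod_{j}(z+\zeta_j),\qquad \Re\zeta_j>0,\quad\Re\zeta_j^2\ge1,
\end{equation}
whose degree (possibly zero) and roots depend arbitrarily on $\e$. The local condition $p_\e(\nu Z)u=0$ has reflection operator $R_\e=-p_\e(-\bz)/p_\e(\bz)$. For $n=1$ it agrees with the transparent condition at the points $(\zeta_j^2-1)/4\e$ of the closed right half-plane. We therefore call it an \emph{interpolating condition}.

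\begin{theorem}\label{upper}
Consider a family of interpolating conditions, in any dimension. If $T>\limsup_{\e\to0}T^i_\e$, there is $k>0$ such that $C^i_\e(T)\le e^{-k/\e}$ for small $\e$. Consequently
\[
T^i_\unif=\limsup_{\e\to0}T^i_\e,\qquad i\in\{\inn,\out\}.
\]
Moreover, for these conditions,
\begin{equation}\label{Arat}
A_\e(w)=\frac{4\e}w\log\frac{p_\e(\sqrt{1+w})}{p_\e(\sqrt{1-w})}\quad(0<w\le1),\qquad A_\e(0)=4\e\sum_j\frac1{1+\zeta_j}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] If $n=1$ and $\Gamma_L$ carries Halpern's condition of order $N(\e)$, then $T^\inn_\unif=2L+4\limsup_{\e\to0}\e N(\e)$.
\item[(ii)] Let $\gamma>0$. Among the admissible families of accuracy $e^{-\gamma/\e}$, in the sense that $\liminf_{\e\to0}\rho_\e\ge\gamma$ almost everywhere, the least value of $T^\inn_\unif$ is exactly $2L+4\gamma/\pi$.
\end{enumerate}
\end{corollary}

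The constant $4/\pi$ also governs the untruncated problem. With $R_\e=0$, system $(S_\inn)$ is the restriction to $\Omega$ of the problem in $\Sigma\times(0,\infty)$, with $u_0$ extended by zero. Say that $(T,\gamma)$ is \emph{attainable} if there is $C$ such that, for all small $\e$ and all $u_0\in L^2(\Omega)$, some $v\in L^2(0,T;\cH)$ gives, for this system,
\[
\|v\|+e^{\gamma/\e}\|u\|_{L^2((T,\infty)\times\Omega)}\le C\|u_0\|.
\]

\begin{theorem}\label{true}
Let $T,\gamma>0$.
\begin{itemize}
\item If $T<L+\frac4\pi\sqrt{\gamma(\gamma+L)}$, then $(T,\gamma)$ is not attainable.
\item If $T>2L+\frac4\pi\gamma$, then $(T,\gamma)$ is attainable. One can take for $v$ a null control of the problem truncated by a suitable interpolating condition.
\end{itemize}
\end{theorem}

\begin{remark}
For $T>2L$ the best exponent $\gamma$ thus lies between $\frac\pi4(T-2L)$ and $\frac\pi4(T-L)$. With $v=0$, the Gaussian kernel gives the exponent $(T-L)^2/4T$. For large $T$, bounded controls therefore multiply the local decay rate by $\pi$, and artificial boundary conditions suffice to compute controls with this rate.
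\end{remark}

\begin{remark}
Let $n=1$. The conditions \eqref{first} are admissible. In \cite{CG1} the control is a right-hand side in one of them, and the energy identity bounds the trace of $u$ in $L^2(0,T)$ by $C(\|u_0\|+\|v\|)$. Regarding this trace as a Dirichlet control, we see that the cost in \cite{CG1} blows up for $T<2L$ (inflow control) and for $T<(2+2\sqrt2)L$ (outflow control). So the guess $L$ fails, and no admissible change of the boundary condition restores it.
\end{remark}

\begin{remark}
For $n=1$ and $p_\e=1$ we recover the two times of Koike and Laheurte \cite{KL}. Their lower bounds use the explicit Dirichlet spectrum, whereas our proof of Theorem \ref{lower} uses no spectral information. That theorem is analogous to the limitations of Bode and Fano on impedance matching \cite{B,F}. Poisson representations were used for lower bounds on the cost in \cite{CoG,Li}. Theorem \ref{upper} rests on the moment method \cite{FR} and, like \cite{KL}, on a reduction to infinite time through a Blaschke product.
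\end{remark}

Section 1 constructs the solutions. Section 2 establishes a Poisson inequality and deduces Theorem \ref{lower}. Section 3 contains the remaining proofs. The passage from one to several dimensions in the upper bounds is in Appendix \ref{app}.

\medskip
\noindent\textbf{Notations:} $A\lesssim B$ means $A\le CB$, where $C$ may depend on $L$, $T$ and the parameters fixed in a proof, but not on $\e$, $\lambda$ or the data. We write $a_\pm=\max(\pm a,0)$ for real $a$. The viscosity is always small, and we often omit the index $\e$.

\section{Well-posedness and first properties}

\subsection{Construction of the solutions}

For $\Re\lambda\ge0$, the eigenvalues $z_j$ of $\bz$ satisfy $|\arg z_j|<\pi/4$, $\Re z_j\ge\Re z\ge1$ and $|z_j|\ge|z|$. In particular $\|f\|\le\|f\|_*$. The transformed equation is $Z^2\hat u=\bz^2\hat u-4\e u_0$, or equivalently $Zu^\pm=\mp\bz u^\pm\pm2\e\bz^{-1}u_0$. With $\alpha=u^+(0)$ and $\beta=u^-(L)$, this gives
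\begin{equation}\label{waves}
\begin{aligned}
u^+(x)&=e^{(1-\bz)x/2\e}\alpha+\bz^{-1}\int_0^xe^{(1-\bz)(x-y)/2\e}u_0(y)\,dy,\\
u^-(x)&=e^{-(1+\bz)(L-x)/2\e}\beta+\bz^{-1}\int_x^Le^{-(1+\bz)(y-x)/2\e}u_0(y)\,dy.
\end{aligned}
\end{equation}
A \emph{solution} is a function whose Laplace transform is $u^++u^-$, where $\alpha,\beta\in\cH$ satisfy the boundary conditions. We write
\[
u^+(L)=E_+\alpha+F_+,\qquad u^-(0)=E_-\beta+F_-,\qquad E_\pm=e^{(\pm1-\bz)L/2\e},
\]
where $F_\pm$ are the integral terms. Since $|z_j|\le\sqrt2\Re z_j$ and $te^{-tL/2\e}$ decreases for $t\ge1$, and by the Cauchy--Schwarz inequality,
\begin{equation}\label{EF}
\|E_\pm f\|_*\le\sqrt2\,e^{(\pm1-\Re z)L/2\e}\|f\|,\qquad\|F_\pm\|_*\lesssim|z|^{-3/2}\|u_0\|.
\end{equation}

\begin{proposition}\label{wp}
For an admissible family and small $\e$, each system has a unique solution. It belongs to $L^2(\R_+\times\Omega)$, and
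\[
\|\alpha\|+\|\beta\|\lesssim M_\e\big(\|\hat v(\lambda)\|+|z|^{-3/2}\|u_0\|\big)\qquad(\Re\lambda>0).
\]
\end{proposition}

\begin{proof}
The boundary conditions read
\[
\begin{array}{lll}
(1+E_-RE_+)\alpha=\hat v-F_--E_-RF_+,&\quad\beta=R(E_+\alpha+F_+)&\quad\text{for }(S_\inn),\\[2pt]
(1+E_+RE_-)\beta=\hat v-F_+-E_+RF_-,&\quad\alpha=R(E_-\beta+F_-)&\quad\text{for }(S_\out).
\end{array}
\]
By \eqref{adm} and \eqref{EF}, $\|E_\mp RE_\pm\|\le2M_\e e^{-L/\e}\le\frac12$. This gives unique holomorphic $\alpha,\beta$ with the stated bound. The integrals in \eqref{waves} are $O(|z|^{-3/2})$ uniformly in $x$. So $\hat u(\cdot,x)$ is bounded in the Hardy space $H^2$ of the right half-plane, and the Paley--Wiener theorem applies.
\end{proof}

\subsection{Dissipative and interpolating conditions}

The contribution of one end to $\frac d{dt}\|u\|^2$ is $\int_\Sigma u\,\nu Zu$. We therefore call a condition $\nu Z\hat u=-B_\e(\lambda)\hat u$ \emph{dissipative} if $\Re(B_\e(\lambda)f,f)\ge0$ for all $f$ in its domain and $\bz+B_\e$ has a holomorphic bounded inverse for $\Re\lambda>0$. The second requirement follows from the first when $B_\e$ is holomorphic with values in $\mathcal L(\cH)$. Both conditions \eqref{first} correspond to $B_\e=1+2\e\lambda$.

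\begin{lemma}\label{diss}
Dissipative conditions are admissible with $M_\e=4$. Interpolating conditions are admissible with $M_\e=1$, and $r_\e=|p_\e(-z)/p_\e(z)|$.
\end{lemma}

\begin{proof}
If $f$ is the wave leaving $\Omega$, then $\nu Z\hat u=\bz(\hat u-2f)$ at the boundary. A dissipative condition thus has $R=2(\bz+B)^{-1}\bz-1$. Since $\|(\bz+B)^{-1}\|\le1/\Re z$, we get $\|Rz\bz^{-1}\|\le2\sqrt2+1$.

The roots of $p$ are symmetric under conjugation, and $|z-\bar\zeta_j|\le|z+\zeta_j|$ for $\Re z\ge0$. Hence
\begin{equation}\label{schur}
|p(-z)|\le|p(z)|\qquad(\Re z\ge0).
\end{equation}
As $R$ is a function of $\Lambda$, the second assertion follows.
\end{proof}

\subsection{Trajectories which come to rest}

We now let $z$ range over $\mathbb C$, with $\lambda=(z^2-1)/4\e$. Whenever we assume $\Re\lambda\ge0$, the letter $z$ still denotes the principal root. Let $\mathcal E_T$ be the space of entire functions $f$ such that $|f(z)|\le Ce^{C|z|+T(\Re\lambda)_-}$ for some $C$, which may depend on $f$ and $\e$.

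If $\lambda y+y'-\e y''=q$ on $(0,L)$, the inequality $\|y'\|\le\frac\e2\|y''\|+C\e^{-1}\|y\|$ yields
\begin{equation}\label{ode}
\|y\|_{C^1[0,L]}\lesssim\e^{-2}\big((1+|z|^2)\|y\|_{L^2}+\|q\|_{L^2}\big).
\end{equation}

\begin{lemma}\label{entire}
Let $y,q\in L^2(\R_+\times(0,L))$ vanish for $t>T$. Assume that $y_t+y_x-\e y_{xx}=q$, with an initial datum in $L^2(0,L)$. Then, for $0\le x\le L$, the function
\[
b_x(z)=(z-Z)\hat y(\lambda,x)
\]
belongs to $\mathcal E_T$, and $b_x(\pm z)=\pm2z\,y^\pm(x)$ for $\Re\lambda\ge0$.
\end{lemma}

\begin{proof}
The transforms $\hat y$ and $\hat q$ are entire with values in $L^2(0,L)$, and are $O(e^{T(\Re\lambda)_-})$. The transformed equation holds for all $\lambda$ by analytic continuation. Now use \eqref{ode} and the definition of $y^\pm$.
\end{proof}

The lemma applies to $y=\langle u\rangle$ when $v$ is a null control. The two waves are then values of a single entire function, at $z$ and at $-z$. This is how a small reflected wave constrains the incident one.

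\section{Poisson inequality and lower bounds}

\subsection{The inequality}

For $s=\sigma+\mathrm i\tau$ we put
\[
z_s=\cos s-\sin s,\qquad\lambda_s=\frac{z_s^2-1}{4\e}=-\frac{\sin2s}{4\e},\qquad S=\{0<\sigma<\pi/2\}.
\]
We have $\Re\lambda_s<0$ in $S$ and $\Re\lambda_s=0$ on $\partial S$. On the left side, $z_{\mathrm i\tau}=\cosh\tau-\mathrm i\sinh\tau$ is the principal root. On the right side, $z_{\pi/2+\mathrm i\tau}=-(\cosh\tau+\mathrm i\sinh\tau)$ is the opposite of the principal root at $\lambda=\mathrm i\sinh(2\tau)/4\e$. For $-\frac12\le\sigma<0$, we have $\Re\lambda_s\gtrsim|\sigma|$ and $z_s$ is the principal root.

The Poisson integral in $S$ of data $f_0$ on the left side and $f_1$ on the right side is
\[
\Pi[f_0,f_1](s)=\frac{\sin2\sigma}\pi\int_\R\Big(\frac{f_0(t)}{\cosh2(t-\tau)-\cos2\sigma}+\frac{f_1(t)}{\cosh2(t-\tau)+\cos2\sigma}\Big)dt.
\]
In particular $\Pi[\cosh,0]=\Re\cos s$, $\Pi[0,\cosh]=\Re\sin s$, $\Pi[0,1]=2\sigma/\pi$ and $\Pi[1,1]=1$.

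\begin{proposition}\label{poisson}
Let $f\in\mathcal E_T$. Assume that, almost everywhere, $\e\log|f(z_s)|$ is at most $f_0(\tau)$ on the left side of $S$ and at most $f_1(\tau)$ on the right side. Then
\[
\e\log|f(z_s)|\le\tfrac T4\Re\sin2s+\Pi[f_0,f_1](s)\qquad(s\in S).
\]
\end{proposition}

\begin{proof}
For $C$ large, $f(z_s)e^{T\lambda_s-C(\cos s+\sin s)}$ is bounded and holomorphic in $S$. The logarithm of its modulus is therefore at most the Poisson integral of its boundary values \cite[Chapter 2]{D}. The terms containing $C$ cancel.
\end{proof}

Absorption enters through $a_\e=\Pi[0,\rho_\e]$. From $e^{-2|\tau|}\cosh2t\le\cosh2(t-\tau)\le e^{2|\tau|}\cosh2t$ we obtain
\begin{equation}\label{a1}
a_\e(s)\ge\tfrac14e^{-2|\tau|}A_\e(0)\sin2\sigma\quad\text{in }S,\qquad a_\e(s)\le\sigma e^{2|\tau|}A_\e(0)\quad\text{if }\sigma\le\tfrac\pi4.
\end{equation}
For real $s\in S$ and $w=\sin2s$, the definitions give
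\begin{equation}\label{a2}
a_\e(s)\ge\tfrac w4A_\e(w),\quad\text{with equality if }s\le\tfrac\pi4.
\end{equation}

The next lemma turns a negative slope of the majorant at $s=0$ into a lower bound.

\begin{lemma}\label{slope}
Let $g>0$, $0<d\le\frac12$ and $\delta=\min(L,gd/10)$. Put
\[
u_0=\delta^{-1/2}\mathbf 1_{(0,\delta)}(x),\qquad U(z)=2\int_0^Le^{(z-1)x/2\e}u_0(x)\,dx.
\]
There is $k>0$ such that the following holds for small $\e$. If an entire function $c$ and a number $K\ge1$ satisfy, for $|s|\le d$,
\[
|c(z_s)|\le K\sigma^{-1/2}e^{(\delta-g\sigma)/\e}\ \ (\sigma>0),\qquad|c(z_s)-U(z_s)|\le K|\sigma|^{-1/2}\ \ (\sigma<0),
\]
then $K\ge e^{k/\e}$.
\end{lemma}

\begin{proof}
In the disc $|s|\le d$ we have $|U(z_s)|\lesssim e^{\delta/\e}$. So, on its boundary,
\[
\log|c(z_s)|\le\log(CK)-\tfrac12\log|\sigma|+(\delta-g\sigma_+)/\e.
\]
The Poisson kernel of the disc at $s_0=-d/2$ lies between $1/3$ and $3$. On the circle, $\sigma_+$ has mean $d/\pi$ and $\log|\sigma|$ is integrable. Since $\delta<gd/3\pi$, subharmonicity gives $|c(z_{s_0})|\lesssim K$. Hence $|U(z_{s_0})|\lesssim K$. But $z_{s_0}$ is real and greater than $1$, and $U(z_{s_0})\ge\delta^{1/2}e^{\delta(z_{s_0}-1)/4\e}$.
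\end{proof}

\subsection{Proof of Theorem \ref{lower}: inflow control}

Choose a constant $A^*\ge0$ such that $T<2L+A^*$ and $A^*\le A_\e(0)$ for small $\e$. By \eqref{a1},
\[
\tfrac T4\Re\sin2s-L\Re\sin s-a_\e(s)\le\tfrac\sigma2\big(T-2L-A^*+O(|s|)\big)
\]
as $s\to0$ in $S$, uniformly in $\e$. We can thus fix $g>0$ and $d\in(0,\frac12]$ such that
\begin{equation}\label{neg}
\tfrac T4\Re\sin2s-L\Re\sin s-a_\e(s)\le-g\sigma\qquad(|s|\le d,\ \sigma>0).
\end{equation}

Take $\delta$ and $u_0$ as in Lemma \ref{slope}. We may assume that $C^\inn_\e(T)$ is finite. Let $v$ be a null control of $u_0$ of norm at most $1+C^\inn_\e(T)$, and put $K=M_\e^2(1+C^\inn_\e(T))$. Applying Lemma \ref{entire} to $\langle u\rangle$, we define
\[
c(z)=e^{(z-1)L/2\e}b_L(z)\in\mathcal E_T.
\]
For $\Re\lambda>0$, formula \eqref{waves} and the boundary condition give
\begin{equation}\label{cid}
c(z)=U(z)+2z\langle\alpha\rangle,\qquad c(-z)=-2ze^{-(z+1)L/2\e}\langle Ru^+(L)\rangle.
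\end{equation}
By Proposition \ref{wp}, $\|\alpha\|\lesssim K/M_\e$. As $u_0$ is supported in $x\le\delta$, we also have
\[
\|u^+(L)\|_*\lesssim(K/M_\e)\,e^{-(\Re z-1)(L-\delta)/2\e}.
\]
Consequently
\begin{equation}\label{cb}
|c(z)-U(z)|\lesssim K|z|,\qquad|c(-z)|\lesssim K|z|\,\frac{r_\e(\lambda)}{M_\e}\,e^{-(L-\delta/2)\Re z/\e}.
\end{equation}
These bounds pass to the imaginary axis, where $r_\e\le M_\e e^{-\rho_\e/\e}$. So Proposition \ref{poisson} applies with
\[
f_0=\e\log(CK\cosh\tau)+\tfrac\delta2\cosh\tau,\qquad f_1=f_0-L\cosh\tau-\rho_\e.
\]
Together with \eqref{neg}, it gives $|c(z_s)|\lesssim Ke^{(\delta-g\sigma)/\e}$ for $|s|\le d$ and $\sigma>0$. For $\sigma<0$ we have the first bound in \eqref{cb}. Lemma \ref{slope} now shows that $K\gtrsim e^{k/\e}$. Since $M_\e=e^{o(1/\e)}$, the result follows. \qed

\subsection{Proof of Theorem \ref{lower}: outflow control}

Fix $g\in(0,1]$ such that $T+g\le T^\out_\e$ for small $\e$. If the conclusion fails, then $C^\out_\e(T)\le e^{o(1/\e)}$ along a sequence, to which we restrict ourselves. The letter $K$ will denote various constants of size $e^{o(1/\e)}$.

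If $A_\e(0)>T+1$, we truncate $\rho_\e$ from above at the level which makes $A_\e(0)=T+1$. The inequalities $T+g\le T^\out_\e$ and $r_\e\le M_\e e^{-\rho_\e/\e}$ remain true. By \eqref{a1} and Harnack's theorem, we may assume that $a_\e$ converges locally uniformly in $S$ to a harmonic function $a\ge0$. It satisfies $a(s)\le(T+1)\sigma e^{2|\tau|}$ for $\sigma\le\pi/4$. Put
\[
h(s)=\Re\big[\tfrac T4\sin2s-\tfrac L2(1+\cos s+\sin s)\big]-a(s).
\]
For real $s\in S$ and $w=\sin2s$, one has $1+\cos s+\sin s=w/(\sqrt{1+w}-1)$. Thus \eqref{times} and \eqref{a2} give
\begin{equation}\label{hneg}
h(s)\le-\tfrac g4\sin2s<0\qquad(0<s<\pi/2).
\end{equation}

\emph{Step 1: two initial data.} Let $\chi\in C_c^\infty(0,1)$ be nonnegative and nonzero. Set $u_{0,1}=\e^{-1}\chi(x/\e)$ and $u_{0,2}=Zu_{0,1}$. The corresponding terms $F_-$ are the constants $V(z)/2z$ and $V(z)/2$, where
\[
V(z)=2\int_0^1\chi(x)e^{-(1+z)x/2}dx.
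\]
Let $u_1,u_2$ be trajectories of these data with null controls of norm at most $K$. Their amplitudes $\beta_j=u_j^-(L)$ satisfy $\|\beta_j\|\le K$. Let $b^j$ be the function $b_0$ of Lemma \ref{entire} for $\langle u_j\rangle$, and define
\[
P(z)=-\tfrac12\big(zb^1(-z)+b^2(-z)\big),\qquad W(z)=zV(z).
\]
Both functions belong to $\mathcal E_T$, and $W$ does not depend on $\e$. For $\Re\lambda>0$ we have $b^j(-z)=-2z\langle u_j^-(0)\rangle$ and $b^j(z)=2z\langle Ru_j^-(0)\rangle$. Therefore
\[
P(z)=W(z)+z\langle E_-(z\beta_1+\beta_2)\rangle,\qquad P(-z)=z\langle RE_-(z\beta_1-\beta_2)\rangle.
\]
In the second identity the terms $F_-$ have cancelled. By \eqref{EF},
\[
|P(z)-W(z)|\le K|z|^2e^{-(1+\Re z)L/2\e},\qquad|P(-z)|\le K|z|^2r_\e(\lambda)\,e^{-(1+\Re z)L/2\e}.
\]
In particular, $P$ and $P-W$ are bounded by $Ke^{C\cosh\tau}$ on both sides of $S$.

From now on we regard $P$ and $W$ as functions of $s$. Proposition \ref{poisson} gives, locally uniformly in $S$,
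\begin{equation}\label{PW}
\e\log|P|\le h+h_1+o(1),\qquad\e\log|P-W|\le h+h_2+o(1),
\end{equation}
where $h_1=L\Re\cos s$ and $h_2=L\Re\sin s+a$.

\emph{Step 2: the Wronskian.} Let $Q=WP'-W'P=W(P-W)'-W'(P-W)$. Cauchy's estimates on discs of radius $\e$ and \eqref{PW} give
\[
\e\log|Q|\le h+\min(h_1,h_2)+o(1),
\]
locally uniformly. Given $\eta>0$, consider the harmonic function
\[
\psi=\eta\Re\cos\big(\tfrac32(s-\tfrac\pi4)\big)\ge\eta\cos(\tfrac{3\pi}8)\cosh\tfrac{3\tau}2.
\]
If $H$ is large and then $\theta$ is small, we have $\min(h_1,h_2)\le\psi$ on the boundary of the rectangle $[\theta,\frac\pi2-\theta]\times[-H,H]$. Indeed, one uses $h_2$ on the left edge and $h_1$ on the other three. The maximum principle gives $\e\log|Q|\le h+\psi+o(1)$ in the rectangle. As $\eta$ is arbitrary,
\begin{equation}\label{Q}
\e\log|Q|\le h+o(1)\quad\text{locally uniformly in }S.
\end{equation}

\emph{Step 3: contradiction.} Along the real axis, $h+h_2\to-L$ as $s\to0$, and $\limsup(h+h_1)\le-L$ as $s\to\pi/2$. Also $W\ne0$ for real $s\in S$ other than $\pi/4$. By \eqref{PW}, for a small fixed $\theta$,
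\[
(P/W)(\theta)\to1,\qquad(P/W)(\tfrac\pi2-\theta)\to0.
\]
By \eqref{hneg}, these two points are joined in $S$ by a fixed path on which $h<0$ and $W\neq0$: take the real segment with a small detour around $\pi/4$. On this path $(P/W)'=Q/W^2$ tends to zero uniformly, by \eqref{Q}. This is a contradiction. \qed

\medskip
Both proofs work along any sequence $\e\to0$. Choosing one on which $T^i_\e$ tends to its upper limit, we obtain $T^i_\unif\ge\limsup T^i_\e$.

\section{Observability and construction of controls}

\subsection{Sums of exponentials and a contour estimate}

The first lemma reduces observation on $(0,T)$ to observation on $(0,\infty)$. It is an elementary inequality of Bernstein type for model spaces; see \cite{Dy} for such inequalities and \cite{KL} for the reduction in the Dirichlet case.

\begin{lemma}\label{sums}
Let $\lambda_k<0$ be distinct, with $T_0:=2\sum_k|\lambda_k|^{-1}<T$. Every finite sum $f(t)=\sum c_ke^{\lambda_kt}$ satisfies
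\[
\|f\|_{L^2(0,\infty)}^2\le\frac T{T-T_0}\|f\|^2_{L^2(0,T)},\qquad
\Big|\sum\frac{c_k}{\lambda-\lambda_k}\Big|\le\frac{\|f\|_{L^2(0,\infty)}}{\sqrt{2|\Re\lambda|}}\prod_k\Big|\frac{\lambda+\lambda_k}{\lambda-\lambda_k}\Big|\quad(\Re\lambda<0).
\]
\end{lemma}

\begin{proof}
Each factor of the product is at least $1$, so we may keep only the indices which occur in $f$. Write $\hat f=q(\lambda)/\prod(\lambda-\lambda_k)$ with $q$ a polynomial. Let $f_1$ be the sum of exponentials with $\hat f_1=q(-\lambda)/\prod(\lambda-\lambda_k)$. Then
\[
\hat f(\lambda)=\hat f_1(-\lambda)\Theta(\lambda),\qquad\Theta(\lambda)=\prod\frac{-\lambda-\lambda_k}{\lambda-\lambda_k}.
\]
Since $|\Theta|=1$ on the imaginary axis, $f$ and $f_1$ have the same norm in $L^2(0,\infty)$. The Cauchy--Schwarz inequality for $\hat f_1(-\lambda)$ gives the second estimate.

Differentiating the identity and using Plancherel's formula, we find
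\[
\int_0^\infty t\,(|f|^2+|f_1|^2)\,dt=\frac1{2\pi}\int_\R\sum_k\frac{2|\lambda_k|}{\omega^2+\lambda_k^2}\,|\hat f(\mathrm i\omega)|^2d\omega\le T_0\int_0^\infty|f|^2dt,
\]
the sum being $-\Theta'/\Theta$ at $\mathrm i\omega$. Hence $\int_T^\infty|f|^2\le\frac{T_0}T\int_0^\infty|f|^2$, which is the first estimate.
\end{proof}

We shall use the variable $w=-4\e\lambda=X+\mathrm iY$ and the roots $z=\sqrt{1-w}$, $\tilde z=\sqrt{1+w}$. For $0<w_*<1$, let $\cC$ be the branch of hyperbola $X^2-Y^2=w_*^2$, $X>0$.

\begin{lemma}\label{contour}
For an interpolating condition, formulas \eqref{Arat} hold. Moreover, on $\cC$,
\begin{gather}
\e\log\Big|\frac{p(\tilde z)}{p(z)}\Big|\le\frac X4A_\e(w_*),\qquad\Re(\tilde z-z)\le\frac{2X}{\sqrt{1+w_*}+\sqrt{1-w_*}},\label{c1}\\
\Re\tilde z-1\le X,\qquad\Re\tilde z+1\le\frac X{\sqrt{1+w_*}-1}.\label{c2}
\end{gather}
\end{lemma}

\begin{proof}
In $S$ we have $\Re z_s^2<1$ and $\Re z_{-s}>0$. By \eqref{rat}, the function $\e\log|p(z_{-s})/p(z_s)|$ is therefore harmonic in $S$. It is bounded, apart from finitely many logarithmic singularities on the right side. Its boundary values are $0$ on the left and $\rho_\e$ on the right, so it equals $a_\e$. Now \eqref{a2} gives the first formula in \eqref{Arat}, and the second follows as $w\to0$.

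For $\Re z>0$ and $\Re\zeta>0$, the Poisson formula in the left half-plane reads
\[
\log|z+\zeta|=\frac1\pi\int_\R\log|z-\mathrm iy|\,\frac{\Re\zeta}{|\zeta+\mathrm iy|^2}\,dy.
\]
Summing over the $\zeta_j$ produces an even density. With $\mu=1+y^2$, we thus obtain a positive measure $\varpi$ on $[1,\infty)$ such that
\[
\log\Big|\frac{p(\tilde z)}{p(z)}\Big|=\int\log\Big|\frac{\mu+w}{\mu-w}\Big|\,d\varpi(\mu)\qquad(w\in\cC).
\]
For $w\in\cC$ and $0\le t\le1$, the real part of $\mu^2-(tX+\mathrm iY)^2$ is at least $\mu^2-t^2w_*^2>0$. Hence
\[
\log\Big|\frac{\mu+w}{\mu-w}\Big|=X\int_0^1\Re\frac{2\mu\,dt}{\mu^2-(tX+\mathrm iY)^2}\le X\int_0^1\frac{2\mu\,dt}{\mu^2-t^2w_*^2}=\frac X{w_*}\log\frac{\mu+w_*}{\mu-w_*}.
\]
Integration against $\varpi$ gives the first inequality in \eqref{c1}. For the second, apply the first to $p(z)=z+\zeta$ with $\zeta$ real, multiply by $\zeta/\e$ and let $\zeta\to\infty$.

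The first inequality in \eqref{c2} follows from $|1+w|\le1+\sqrt2X\le(1+X)^2$. Finally,
\[
2(\Re\tilde z)^2=1+X+(1-w_*^2+2X+2X^2)^{1/2}\quad\text{on }\cC.
\]
So $(1+\Re\tilde z)/X$ is a decreasing function of $X\ge w_*$, which gives the last inequality.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

By Proposition \ref{miller} we may assume that $n=1$.

\emph{Step 1: the spectrum.} The function
\[
D(\lambda)=\frac{p(z)e^{zL/2\e}-p(-z)e^{-zL/2\e}}z=\frac{p(z)e^{zL/2\e}}z\big(1+Re^{-zL/\e}\big)
\]
is even in $z$, hence entire of order $1/2$ in $\lambda$. By \eqref{schur}, it has no zeros with $\Re z\ne0$. For $z=\mathrm iy$ we have $zD=2\mathrm i|p(\mathrm iy)|\sin(\arg p(\mathrm iy)+yL/2\e)$, and this phase has a positive derivative. So the zeros $\lambda_k$ of $D$ are simple and lie in $(-\infty,-1/4\e)$.

Hadamard's theorem gives $D(\lambda)=D(0)\prod(1-\lambda/\lambda_k)$. Since $|Re^{-zL/\e}|\le e^{-L/2\e}$ for $|z-1|\le\frac12$, we deduce from \eqref{Arat} that
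\[
T_0=2\sum_k\frac1{|\lambda_k|}=\frac{2D'(0)}{D(0)}=2L+A_\e(0)+O(\e).
\]
In both cases $i=\inn$ and $i=\out$, therefore, $T-T_0\gtrsim1$.

\emph{Step 2: the moment problem.} Define the entire function
\[
m(\lambda)=-2\int_0^Le^{-x/2\e}\,\frac{\sinh(zx/2\e)}z\,u_0(x)\,dx\qquad\text{for }(S_\inn),
\]
\[
m(\lambda)=-2\int_0^Le^{(L-x)/2\e}\,\frac{\sinh(z(L-x)/2\e)}z\,u_0(x)\,dx\qquad\text{for }(S_\out).
\]
These are $F_--E_+^{-1}F_+$ and $F_+-E_-^{-1}F_-$. The boundary conditions give, respectively,
\[
(1+Re^{-zL/\e})\,u^+(L)=E_+(\hat v-m),\qquad(1+Re^{-zL/\e})\,u^-(0)=E_-(\hat v-m).
\]
With $\Phi=(\hat v-m)/D$, the Cauchy data at the uncontrolled end are thus
\[
\hat u=e^{\nu L/2\e}\,\frac{p(z)-p(-z)}z\,\Phi,\qquad\nu Z\hat u=-e^{\nu L/2\e}\big(p(z)+p(-z)\big)\Phi.
\]
We claim that $v\in L^2(0,T)$ is a null control as soon as
\begin{equation}\label{mom}
\hat v(\lambda_k)=m(\lambda_k)\quad\text{for all }k.
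\end{equation}
Indeed, $\Phi$ is then entire. It has order at most one, being a quotient of entire functions of order at most one. The Cauchy data are polynomials in $\lambda$ times $\Phi$. Solving the differential equation in $x$, we see that $\hat u(\cdot,x)$ is entire of order at most one.

For fixed $\e$, this function is bounded on the imaginary axis, by Proposition \ref{wp}. On the rays $\arg\lambda=\pm3\pi/4$, where $|D|$ is bounded from below, it is $O(e^{T|\Re\lambda|+C|\lambda|^{1/2}})$. By the Phragm\'en--Lindel\"of principle, $e^{T'\lambda}\hat u(\lambda,x)$ is bounded in the left half-plane for every $T'>T$. The Paley--Wiener theorem proves the claim.

\emph{Step 3: observability.} Let $w_*=w_*(\e)$ stay in a compact subset of $(0,1)$. Then $\Re z\gtrsim1$ and $|z|\le|\tilde z|$ on $\cC$, so that
\[
\prod_k\Big|\frac{\lambda+\lambda_k}{\lambda-\lambda_k}\Big|=\Big|\frac{D(-\lambda)}{D(\lambda)}\Big|\lesssim\Big|\frac{p(\tilde z)}{p(z)}\Big|\,e^{L\Re(\tilde z-z)/2\e}.
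\]
On $\cC$ we also have $|m|\lesssim e^{L(\Re z-1)_+/2\e}\|u_0\|$ for $(S_\inn)$, and $|m|\lesssim e^{L(\Re z+1)/2\e}\|u_0\|$ for $(S_\out)$. Lemma \ref{contour} therefore gives
\begin{equation}\label{key}
\Big|e^{\lambda T}m(\lambda)\frac{D(-\lambda)}{D(\lambda)}\Big|\lesssim e^{-(T-T_*)X/4\e}\|u_0\|\qquad(w\in\cC),
\end{equation}
where, for $(S_\inn)$ and $(S_\out)$ respectively,
\[
T_*=\frac{4L}{\sqrt{1+w_*}+\sqrt{1-w_*}}+A_\e(w_*),\qquad T_*=\frac{2L}{\sqrt{1+w_*}-1}+A_\e(w_*).
\]

We can arrange that $T-T_*\gtrsim1$. For $(S_\inn)$, take $w_*$ small and fixed, and use $A_\e(w_*)\le2A_\e(0)/(1+\sqrt{1-w_*^2})$. For $(S_\out)$, a minimizer $w_\e$ in \eqref{times} stays away from $0$, because $T^\out_\e<T$. Take $w_*=\min(w_\e,1-\eta)$ with $\eta$ small and fixed. This does not increase $A_\e$, and it changes the other term by $O(\eta)$.

Let $f=\sum c_ke^{\lambda_kt}$ be a finite sum. In the $w$-plane, the poles of $\hat f$ lie to the right of $\cC$, where $e^{\lambda T}m$ decays exponentially at infinity. The residue theorem, Lemma \ref{sums} and \eqref{key} give, for some $k_0>0$ and small $\e$,
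\[
\Big|\sum c_ke^{\lambda_kT}m(\lambda_k)\Big|=\frac1{2\pi}\Big|\int_{\cC}e^{\lambda T}m(\lambda)\hat f(\lambda)\,d\lambda\Big|\le e^{-k_0/\e}\|u_0\|\,\|f\|_{L^2(0,T)}.
\]
By the Hahn--Banach and Riesz theorems, there is $v\in L^2(0,T)$ with $\|v\|\le e^{-k_0/\e}\|u_0\|$ and
\[
\int_0^Tv(T-t)e^{\lambda_kt}dt=e^{\lambda_kT}m(\lambda_k)\quad\text{for all }k.
\]
This is \eqref{mom}. If $u_0$ is real, we may replace $v$ by its real part. The value of $T^i_\unif$ follows by combining this estimate with Theorem \ref{lower}. \qed

\subsection{Proof of Corollary \ref{cor}}

(i) On solutions of \eqref{eq} with $n=1$, we have $4\e(\partial_t+\partial_x)=(Z+1)^2$. So Halpern's condition is interpolating, with $p=(z+1)^{2N}$. By \eqref{Arat}, $A_\e(0)=4\e N$.

(ii) Fatou's lemma gives $\liminf A_\e(0)\ge4\gamma/\pi$, and Theorem \ref{lower} gives the lower bound. To attain it, we use nodes equally spaced in $\tau$, in the spirit of the rational approximations of the square root in \cite{IDK}. Let
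\begin{equation}\label{nodes}
\vartheta=\frac{\pi^2\e}{2\gamma},\qquad\zeta_j=\cosh j\vartheta+\mathrm i\sinh j\vartheta,\qquad|j|\le\e^{-3}.
\end{equation}
These satisfy \eqref{rat}. For $z=\cosh\tau+\mathrm i\sinh\tau$, the addition formulas give
\[
\Big|\frac{z-\zeta_j}{z+\zeta_j}\Big|=\tanh\frac{|\tau-j\vartheta|}2,\qquad\text{so that}\qquad\rho_\e(\tau)=\e\sum_j\log\coth\frac{|\tau-j\vartheta|}2.
\]
The function $\log\coth(t/2)$ decreases on $(0,\infty)$ and has integral $\pi^2/4$. Therefore
\begin{equation}\label{flat}
\rho_\e(\tau)\ge\frac{2\e}\vartheta\int_\vartheta^{\vartheta\e^{-3}/3}\log\coth\frac t2\,dt=\gamma-o(1)\qquad\text{for }|\tau|\le\tfrac12\vartheta\e^{-3}.
\end{equation}
On the other hand, $\Re(1+\zeta_j)^{-1}=1/(2\cosh j\vartheta)$. Hence
\[
A_\e(0)=2\e\sum_j\frac1{\cosh j\vartheta}\longrightarrow\frac{4\gamma}{\pi^2}\int_\R\frac{dt}{\cosh t}=\frac{4\gamma}\pi,
\]
and Theorem \ref{upper} concludes the proof. \qed

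\subsection{Proof of Theorem \ref{true}}

\emph{Attainability.} By Proposition \ref{miller} we may take $n=1$. Choose $\gamma'>\gamma$ with $T>2L+4\gamma'/\pi$, and let $R$ be the condition \eqref{nodes} built with $\gamma'$. Theorem \ref{upper} gives a null control $v$ of the truncated problem, with $\|v\|\le\|u_0\|$. Let $u_R$ be the corresponding trajectory, and $\alpha,\beta$ its amplitudes. Let $u$ be the transparent solution with the same $u_0$ and $v$. By \eqref{waves},
\[
\hat u_R-\hat u=\big(e^{-(1+z)(L-x)/2\e}-E_-e^{(1-z)x/2\e}\big)\beta.
\]
By \eqref{EF} and Proposition \ref{wp}, $|\beta|=|R|\,|E_+\alpha+F_+|\lesssim|R|\,|z|^{-3/2}\|u_0\|$. On the axis $\lambda=\mathrm i\omega$ we have $|z|^2=\cosh2\tau$ and $d\omega=|z|^2d\tau/2\e$. Plancherel's formula and \eqref{flat} thus give
\[
\|u_R-u\|^2_{L^2(\R_+\times\Omega)}\lesssim\frac{\|u_0\|^2}\e\int_\R e^{-2\rho_\e(\tau)/\e-|\tau|}\,d\tau\lesssim e^{-2\gamma/\e}\|u_0\|^2.
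\]
Since $u_R=0$ for $t>T$, the pair $(T,\gamma)$ is attainable.

\emph{Non-attainability.} Define $\tau_1>0$ by $\cosh\tau_1=1+2\gamma/L$. The assumption on $T$ allows us to fix $T'$ with
\[
T<T'<L+\tfrac{2L}\pi\sinh\tau_1.
\]
Put $\varphi_0=\frac L2(\cosh\tau-\cosh\tau_1)_+$ and $\varphi_1=-\frac L2(\cosh\tau+\cosh\tau_1)$. Since $\varphi_0$ vanishes near $\tau=0$, we have, as $s\to0$ in $S$,
\[
\frac{\Pi[\varphi_0,0](s)}\sigma\to\frac1\pi\int_\R\frac{\varphi_0(t)}{\sinh^2t}\,dt=\frac L\pi e^{-\tau_1},\qquad\frac{\Pi[0,\varphi_1](s)}\sigma\to-\frac L2-\frac L\pi\cosh\tau_1.
\]
The sum of these limits is less than $-T'/2$. So there are $g>0$ and $d\in(0,\frac12]$ such that
\begin{equation}\label{neg2}
\tfrac{T'}4\Re\sin2s+\Pi[\varphi_0,\varphi_1](s)\le-g\sigma\qquad(|s|\le d,\ \sigma>0).
\end{equation}
We decrease $d$ so that $\Re z_s\le\cosh\tau_1$ for $|s|\le d$, and we take $u_0$ as in Lemma \ref{slope}.

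Assume that $(T,\gamma)$ is attainable, and let $u$ be the corresponding trajectory. Let $\theta(t)$ be a smooth function equal to $1$ for $t\le T$ and to $0$ for $t\ge T'$. The functions $y=\theta\langle u\rangle$ and $y_1=(1-\theta)\langle u\rangle$ solve the one-dimensional equation with sources $q=\theta'\langle u\rangle$ and $-q$. The norms of $y_1$ and $q$ in $L^2$ are $O(e^{-\gamma/\e})$. Therefore
\[
J(\lambda):=1+e^{\gamma/\e}\big(\|\hat y_1(\lambda)\|+\|\hat q(\lambda)\|\big)
\]
satisfies $J\lesssim1+(\Re\lambda)^{-1/2}$ and $\int_\R(J(\mathrm i\omega)-1)^2d\omega\lesssim1$.

Apply Lemma \ref{entire} to $y$ and put $c(z)=e^{(z-1)L/2\e}b_L(z)\in\mathcal E_{T'}$. We have $y=\langle u\rangle-y_1$. The contribution of $\langle u\rangle$ to $c$ is given by \eqref{cid}, with $R=0$ and $\|\alpha\|\lesssim1$. That of $y_1$ is bounded by \eqref{ode}. For $\Re\lambda>0$, and almost everywhere on the imaginary axis, we obtain
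\begin{align*}
|c(z)-U(z)|&\lesssim\e^{-2}|z|^3J(\lambda)\,e^{L(\Re z-\cosh\tau_1)_+/2\e},\\
|c(-z)|&\lesssim\e^{-2}|z|^3J(\lambda)\,e^{-L(\Re z+\cosh\tau_1)/2\e}.
\end{align*}
For $|s|\le d$ and $\sigma<0$, the first line gives $|c(z_s)-U(z_s)|\lesssim\e^{-2}|\sigma|^{-1/2}$.

For $|s|\le d$ and $\sigma>0$, we use Proposition \ref{poisson} with
\[
f_j=\varphi_j+\tfrac\delta2\cosh\tau+\e\log\big(C\e^{-2}J\cosh^3\tau\big),\qquad j=0,1.
\]
The Poisson kernel is $O(1/\sigma)$, and $d\tau\le2\e\,d\omega$. By Jensen's inequality, the Poisson integral of $\log J$ is thus at most $\frac12\log(C/\sigma)$. With \eqref{neg2}, this gives $|c(z_s)|\lesssim\e^{-2}\sigma^{-1/2}e^{(\delta-g\sigma)/\e}$. Lemma \ref{slope} yields $\e^{-2}\gtrsim e^{k/\e}$, which is false for small $\e$. \qed

\section*{Conclusion and open problems}

Among admissible time-invariant conditions, the totally reflecting Dirichlet condition already has the shortest uniform control times. For interpolating conditions, formulas \eqref{times} give the exact price of accuracy. This price vanishes when the order is $o(1/\e)$.

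Our proofs use time invariance in an essential way. A dissipative condition which is time-dependent or nonlinear can move energy between frequencies, and we do not know whether this can bring the inflow time below $2L$. We have not studied the cost at the critical times. The two thresholds in Theorem \ref{true} differ by less than $L$, and it remains to close this gap.

\appendix
\section{Miller's trick for interpolating conditions}\label{app}

Cornilleau and Guerrero \cite[Appendix A]{CG1} observed that the tensor product argument of Miller \cite{M} does not apply to \eqref{first}. It does apply to conditions written with normal derivatives only. Let $(e_j)$ be an orthonormal basis of $\cH$ with $\Lambda e_j=\kappa_je_j$.

\begin{proposition}\label{miller}
Assume that the condition is interpolating or transparent. Let $u_0=\sum u_{0,j}(x)e_j$. Let $u_j$ solve the one-dimensional system with datum $u_{0,j}$ and control $v_j$, where $\sum\|v_j\|^2<\infty$. Then
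\[
u=\sum_je^{-\e\kappa_jt}u_j\,e_j
\]
solves the system in $\Omega$ with the control $v=\sum_je^{-\e\kappa_jt}v_j\,e_j$. Consequently, the one-dimensional upper bounds in Theorems \ref{upper} and \ref{true} hold in $\Omega$ with the same constants.
\end{proposition}

\begin{proof}
On $e_j$, the operator $\bz(\lambda)$ acts as $z(\lambda+\e\kappa_j)$, and $R$ is a function of $\bz$. So the $j$th components of \eqref{waves} and of the boundary conditions are the one-dimensional ones at the point $\lambda+\e\kappa_j$. This shift corresponds to multiplication by $e^{-\e\kappa_jt}\le1$. Parseval's identity gives the bounds.
\end{proof}

For $n\ge2$, Halpern's condition $(\partial_t+\partial_x)^Nu=0$ has the reflection operator
\[
R_\e=-\Big(\frac{1+2\e\lambda-\bz}{1+2\e\lambda+\bz}\Big)^N.
\]
It is a contraction, because $1+2\e\lambda$ and the eigenvalues of $\bz$ lie in the same quadrant. Its coefficient $r_\e$ is the same as for $n=1$. Theorem \ref{lower} therefore gives $T^\inn_\unif\ge2L+4\limsup\e N$ in every dimension. This operator is not a function of $\bz$ alone, however, and we do not prove the reverse inequality for $n\ge2$.

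\end{document}
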